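\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reals}{\mathbb{R}}

\begin{document}

\title{The Computational Cost of Consumer Heterogeneity in Discrete Choice Models: A Cross-Market Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much computation is needed to estimate discrete choice demand when tastes and unobserved product qualities are unknown functions of $p_0$ out of $p$ binary consumer characteristics. The characteristics may be arbitrarily dependent, provided consumers sort across markets only on the relevant ones. Exhaustive search costs about $p^{p_0}$. We show that if the cross-market demand profiles of the $K$ demographic cells have rank $K-r$, a sequence of convex regressions estimates demand in time $(p+1)^{\lfloor\log_2(r+2)\rfloor}$ times a polynomial in the sample size and the number of products. This holds for every $r$ and $p_0$. In a fixed regular model with $M$ independent markets of $N$ consumers, the structural estimator at a randomly drawn consumer has the oracle property if $\log p=o(N)$ and $M=o(N^2)$. For every $r$, no statistical query algorithm with tolerance $p^{-o(1)}$ has a smaller worst-case exponent, even if it only has to approximate a common price coefficient.
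\end{abstract}

\section{Introduction}

Policy conclusions drawn from a demand model depend on which consumers substitute between which products. Whether a merger raises prices, for example, turns on whether the merging firms sell to the same people. Individual level data now record a great many characteristics of those people, and the researcher seldom knows which of them matter or how they interact.

Doudchenko and Drynkin (2020) treat this as a prediction problem. Their estimator, NAME, predicts the choice probabilities of a given consumer in each market and then fits the structural model to the predictions. They let both the tastes $\theta(Z)$ and the unobserved qualities $\xi_m(Z)$ vary with the characteristics $Z$. To handle large $p=\dim Z$ they propose a sparse design, in which all these functions depend on the same $p_0$ characteristics. Speed is a main motivation for the method. However, their guarantee for the sparse design rests on screening the characteristics one at a time, which can fail when characteristics interact or are correlated. Trying every subset is reliable but takes about $p^{p_0}$ steps.

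In this paper we show how data on several markets reduce this cost. We consider binary characteristics with any joint distribution, and we assume that consumers sort across markets only on the relevant ones. Call a value of the relevant characteristics a \emph{cell}, and call the list of its choice probabilities in all markets, adjusted for sorting, its \emph{profile}. Let $r$ be the number of independent linear relations among the profiles. Thus $r=0$ when every cell has its own demand shocks, while $r$ is close to the number of cells in a single market with one product. We obtain three results.

First, for every $r$, demand can be estimated with a running time whose exponent in $p$ is
\[
\lfloor\log_2(r+2)\rfloor
\]
(Theorem \ref{thm:rate}). The exponent is one for $r\le1$, two for $r\le5$ and three for $r\le13$, whatever the value of $p_0$. For bounded $r$ the required sample size is logarithmic in $p$ and polynomial in the number of cells and in two conditioning parameters.

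Second, the resulting version of NAME has the oracle property (Theorem \ref{thm:oracle}). In a fixed regular model, and at a randomly drawn consumer, it is asymptotically equivalent to the estimator that knows the true choice probabilities. We need $\log p=o(N)$ and $M=o(N^2)$, but no condition on marginal correlations. The relevant characteristics are never selected, and they need not be identified.

Third, for every $r$ the exponent cannot be improved in the worst case by an algorithm that learns about choices through averages known to precision $p^{-o(1)}$ (Theorem \ref{thm:lower}). This is so even in the logit model with an exogenous price.

The main step is algebraic. The profile can be a polynomial of degree $p_0$ in $Z$. We show that it nevertheless solves a linear system whose coefficients have degree at most $\log_2(r+2)$, and whose matrix is the identity plus a skew-symmetric matrix. It follows that any imperfect prediction can be improved by a fixed fraction by regressing choices on low-order interactions multiplied by the predictions for all markets.

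\section{Related Literature}

Demand estimation with individual level data builds on Berry (1994) and Berry, Levinsohn and Pakes (1995, 2004). Berry and Haile (2024) study nonparametric identification and Grigorian (2026) studies sieve estimation, both with demand shocks that are common to the consumers in a market. Jin (2026) allows for many product and market level controls. Freyberger (2015) analyzes the bias caused by sampling error in shares.

The closest result in this literature is Theorem 5 of Doudchenko and Drynkin (2020). It requires each relevant characteristic to be correlated with choices in some market, and its proof takes the irrelevant ones to be uncorrelated with choices. It also requires $\log p=o(N)$ and $M=o(N)$. Unlike our results, it allows continuous characteristics.

For a single regression, Comminges and Dalalyan (2012) give the statistical limits of nonparametric variable selection. The computational problem is known as learning juntas. Valiant (2015) reduces the exponent $p_0$ by a constant factor for uniform inputs, and Vardi (2026) proves cryptographic hardness for general input distributions. Joshi, Misiakiewicz and Srebro (2024) find the query exponent when the inputs are independent. With many regressions, Collins et al.\ (2024) recover the shared features for Gaussian inputs under a diversity condition that implies full rank. In linear models with a shared support, subspace methods exploit the rank in a graded way: a shortfall in rank must be made up by finding equally many variables by other means (Lee, Bresler and Junge, 2012). Our result covers arbitrary functions, arbitrary dependence and every rank.

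We borrow several tools. Our regressions fit the degree-two multicalibration moments of Gopalan et al.\ (2022), in the iterative manner of H\'ebert-Johnson et al.\ (2018). Globus-Harris et al.\ (2023) characterize, through a weak learning condition, when full multicalibration of a scalar prediction implies accuracy. Lemma \ref{lem:interp} is the partial identification argument of Wigderson and Yehudayoff (2016). The lower bound adapts the parity argument of Kearns (1998) and Blum et al.\ (1994).

\section{Model}

There are $M$ markets with $N$ consumers each. Consumer $i$ in market $m$ has characteristics $Z_{im}\in\{0,1\}^p$, $p\ge2$, and makes a choice $d_{im}\in\{0,\dots,J\}$. Other discrete characteristics can be coded by dummies. The utility of product $j$ is
\[
u_{ijm}=f\big(\theta(Z_{im});X_{jm},\xi_{jm}(Z_{im}),\zeta_{ijm}\big),
\]
where $X_{jm}$ includes the price and $\zeta_{ijm}$ is idiosyncratic. Let $s_m(z)=(s_{jm}(z))_{j=0}^J$ be the implied choice probabilities.

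\begin{assumption}[Sparse design]\label{as:1}
There is an unknown set $U$ of $p_0$ characteristics such that every $s_m(z)$ depends on $z$ only through $z_U$, and the distribution of $Z$ given $Z_U$ is the same in all markets. Given the markets, consumers are independent, and identically distributed within each market.
\end{assumption}

The distribution of $Z$ given $Z_U$ is otherwise unrestricted. Let $F$ be the average over markets of the distributions of $Z$. Let $\pi_m(c)$ be the probability of $Z_U=c$ in market $m$, and let $\bar\pi(c)$ be its average over markets. The \emph{cells} are the $K\le2^{p_0}$ values $c$ with $\bar\pi(c)>0$. The researcher knows a number $\kappa\ge1$ with $\pi_m(c)\le\kappa\bar\pi(c)$ for all $m$ and $c$. With identical populations $\kappa=1$.

Give $\mathcal H=\reals^{(J+1)\times M}$ the inner product $\ip{x}{x'}=M^{-1}\sum_{j,m}x_{jm}x'_{jm}$, with norm $|x|$. For linear maps $\|\cdot\|$ is the Hilbert--Schmidt norm, and for functions of $z$ it is the $L^2(F)$ norm. The \emph{profile} of cell $c$ is the vector $t(c)\in\mathcal H$ with entries
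\[
t_{jm}(c)=\pi_m(c)s_{jm}(c)/\bar\pi(c).
\]
We write $t(z)=t(z_U)$. Profiles lie in the convex set
\[
\mathcal C=\Big\{x\ge0:\ \sum_jx_{jm}\le\kappa\text{ for all }m\Big\},
\]
on which $|x|\le\kappa$.

\begin{definition}
A \emph{basis} is a list of cells $c_1,\dots,c_R$ whose profiles form a basis of the span of all profiles. The \emph{deficiency} is $r=K-R$. Write $t(c)=\sum_ag_a(c)t(c_a)$ and $S_a=\{c:g_a(c)\ne0\}$. The \emph{width} of the basis is $w=\max_{a,a'}|S_a\cup S_{a'}|$.
\end{definition}

Since $g_a$ vanishes at the other basis cells, every basis satisfies
\begin{equation}\label{eq:width}
w\le\min\{K,r+2\}.
\end{equation}
We state our results in terms of $w$, which can be much smaller than $r$. They hold for any basis. We put $q^*=\lfloor\log_2w\rfloor$, and we let $\lambda\in(0,1]$ be a lower bound on the eigenvalues of the Gram matrix of $t(c_1),\dots,t(c_R)$.

Finally, let $H_m(\theta,s)=H(\theta,s,X_m,W_m)$ be the moment function obtained by inverting the shares $s$ for $\xi$ and interacting the result with instruments $W_m$. It has the dimension of $\theta$. For the large sample results we add the following.

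\begin{assumption}[Fixed regular model]\label{as:2}
The set of cells is fixed. The vectors $(X_m,W_m,(\pi_m(c),s_m(c))_c)$ are i.i.d.\ from a fixed law, with $\pi_m(c)\ge1/\kappa$ and $s_{jm}(c)\ge2\epsilon$ for a known $\epsilon>0$. Let $\mathcal S$ be the set of probability vectors with entries at least $\epsilon$, and let $\Theta$ be compact and convex. On $\Theta\times\mathcal S$ the function $H_m$ and its first two derivatives are continuous and bounded by a constant. For each $c$, $\theta(c)$ is interior and is the only zero of $EH_m(\cdot,s_m(c))$, and the Jacobian $G_c$ at this zero is invertible.
\end{assumption}

The dimension $p$, the position of $U$ and the distribution of $Z$ given $Z_U$ may change freely with $M$. Under Assumption \ref{as:2} we define bases, width and deficiency from the almost sure linear relations among the random vectors
\[
\tau_m(c)=\pi_m(c)s_m(c)/E\pi_m(c).
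\]
They agree with their sample versions with probability tending to one (Appendix \ref{app:oracle}). Two cells have the same \emph{type} if their vectors $\tau_m$ are almost surely equal.

\section{Estimation}

\subsection{Standard Approaches}

Bunching splits consumers into groups and estimates the model in each. It presumes that the groups are known. Screening keeps the characteristics that are correlated with choices. It misses a characteristic that acts only through interactions, and it can keep all $p$ when they are correlated with a relevant one. A lasso on interactions can represent every sparse design only if it includes the interactions of order $p_0$, and it is then as costly as exhaustive search.

\subsection{Proposed Method}

Fix an integer order $q\ge1$. Let $\mathcal L$ be the set of products of at most $q$ characteristics, including the constant, so that $|\mathcal L|\le(p+1)^q$. Code a choice by the label $y_{im}\in\mathcal H$ that equals $M$ in position $(d_{im},m)$ and zero elsewhere. For any function $\phi$,
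\begin{equation}\label{eq:unbiased}
\frac1M\sum_mE\big[y_{im}\phi(Z_{im})\big]=\int t\,\phi\,dF .
\end{equation}
A \emph{pass} uses $N_0\ge2$ consumers per market.
\begin{enumerate}
\item Set $\hat t_0=0$ and $L=\lfloor\sqrt{N_0/2}\rfloor$.
\item For $k=1,\dots,L$:
\begin{enumerate}
\item Take $n_k=\lfloor N_0/(2(L-k+1)^2)\rfloor$ unused consumers from each market.
\item With $\psi(z)=(1,\hat t_{k-1}(z))$, let $\mathcal D$ be the set of functions
\[
D(z)=a\,\hat t_{k-1}(z)+\sum_{\ell\in\mathcal L}\ell(z)A_\ell\psi(z),\qquad|a|+\sum_\ell\|A_\ell\|\le1,
\]
where the $A_\ell$ are linear maps from $\reals\oplus\mathcal H$ to $\mathcal H$.
\item Minimize the batch average of $|y-\hat t_{k-1}(Z)-D(Z)|^2$ over $\mathcal D$ by $MN_0$ Frank--Wolfe steps started at zero. Call the result $\hat D$.
\item Let $\hat t_k(z)$ be the projection of $\hat t_{k-1}(z)+\hat D(z)$ on $\mathcal C$.
\end{enumerate}
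\item Return $\hat t=\hat t_L$.
\end{enumerate}
The batches are nonempty and $\sum_kn_k\le N_0$. Each round is a group lasso in which the fitted shares of all markets help to predict choices in each market.

For the structural parameters, take four disjoint parts of $N_0=\lfloor N/4\rfloor$ consumers in each market.
\begin{enumerate}
\item Run a pass on the first part to obtain $\hat t$.
\item Let $\hat\Sigma$ be the average of $\hat t(Z)\otimes\hat t(Z)$ over the second part.
\item Run a pass on the third part with labels $\hat\Sigma y$, and with the ball of radius $\kappa^2$ in place of $\mathcal C$. Call its output $\hat e$.
\item Draw a new consumer $Z_0$ from $F$. With $h=(\log p/N)^{1/8}$, form the bunch $\mathcal B=\{z:|\hat e(z)-\hat e(Z_0)|\le h\}$.
\item Let $\hat s_m$ be the choice frequencies of the fourth-part consumers of market $m$ who are in $\mathcal B$, projected on $\mathcal S$. If there are none, use any point of $\mathcal S$.
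\item Let $\hat\theta(Z_0)$ minimize $|M^{-1}\sum_mH_m(\theta,\hat s_m)|$ over $\Theta$.
\end{enumerate}
The last step is that of NAME. The multiplication by $\hat\Sigma$ removes the noise that comes from fitting $M$ markets at once.

\subsubsection{Special case 1: targeted shocks}

Under Assumption \ref{as:2}, suppose that all but $r_0$ cells have their own shocks, in the sense that $s_{1m}(c)$ is not almost surely a function of $\pi_m$ and the shares of the other cells. No linear relation can involve such a cell. Hence $r\le r_0$, with or without random coefficients.

\subsubsection{Special case 2: logit}

In the logit model one shock common to all consumers can be enough to make the width small.

\begin{lemma}\label{lem:logit}
Let Assumption \ref{as:2} hold in a logit model with $\xi_{1m}(z)=\nu_m+\tilde\xi_{1m}(z)$, where $\nu_m$ has no atoms given $X_m$, $\pi_m$, $\tilde\xi_{1m}$ and the other products' shocks. Suppose that with positive probability the types have pairwise different shares of product $1$. If no type contains more than $b$ cells, there is a basis with $w\le2b$.
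\end{lemma}

\begin{proof}
Take one cell of each type. Its share is $x/(x+\rho_c)$, where $x=e^{\nu_m}$ and $\rho_c>0$ depends only on the conditioning variables. On the event that the $\rho_c$ are distinct, a nontrivial combination $\sum_ca_c\pi_m(c)/(x+\rho_c)$ has finitely many zeros in $x$, so it is nonzero almost surely. The chosen cells therefore form a basis, and the sets $S_a$ are the types.
\end{proof}

\section{Consistency}

This section conditions on the markets. The \emph{weight} of a multilinear polynomial is the sum of the norms of its coefficients. It bounds the values of the polynomial on the cube.

\begin{lemma}\label{lem:interp}
Let $S\subset\{0,1\}^U$ have at most $w$ points. Every $\phi:S\to[-1,1]$ agrees on $S$ with a polynomial of degree at most $q^*=\lfloor\log_2w\rfloor$ and weight at most $\Gamma=w^{q^*+2}$.
\end{lemma}

\begin{proof}
Call $I\subset U$ admissible for $c\in S$ if at most $w2^{-|I|}$ points of $S$ agree with $c$ on $I$. The empty set is admissible. Let $I_c$ be an admissible set of largest size, so that $|I_c|\le q^*$. Let $\ell_c(z)$ be the indicator that $z$ agrees with $c$ on $I_c$.

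Suppose that $c'\in S$, $c'\ne c$ and $\ell_c(c')=1$. Choose $u$ with $c'_u\ne c_u$. By maximality, more than $w2^{-|I_c|-1}$ points agree with $c$ on $I_c\cup\{u\}$. Fewer than that number then agree with $c'$ on this set, so $|I_{c'}|>|I_c|$.

The matrix $(\ell_c(c'))_{c',c}$ is therefore $\mathrm{Id}+Q$, where $Q^{q^*+1}=0$ and the rows of $Q$ sum to at most $w-1$. The vector $a=\sum_{i\le q^*}(-Q)^i\phi$ has entries bounded by $w^{q^*}$, and $\phi=\sum_ca_c\ell_c$ on $S$. There are at most $w$ terms, and each $\ell_c$ has weight at most $2^{q^*}\le w$.
\end{proof}

Applied directly to $t$, the lemma only gives degree $\log_2K$. The next theorem spreads the interpolation over the entries of a matrix, each of which has to be right at only $w$ cells.

\begin{theorem}\label{thm:rep}
Under Assumption \ref{as:1} there are a polynomial $b(z)$ with values in $\mathcal H$ and a polynomial $\Omega(z)$ with values in the skew-symmetric maps on $\mathcal H$, both of degree at most $q^*$, such that
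\begin{equation}\label{eq:rep}
(\mathrm{Id}+\Omega(z))\,t(z)=b(z)\quad\text{on the support of }F.
\end{equation}
Their weights sum to at most $B=5\kappa^2K^3w^{2q^*+4}/\lambda$.
\end{theorem}

Appendix \ref{app:rep} contains the proof. To see why the identity matters, take any prediction $\hat t$ and put
\begin{equation}\label{eq:dstar}
D^*=b-(\mathrm{Id}+\Omega)\hat t=(\mathrm{Id}+\Omega)(t-\hat t).
\end{equation}
The first expression shows that $D^*$ is a combination of our regressors. The second shows that $\ip{t-\hat t}{D^*}=|t-\hat t|^2$, by skew-symmetry. So the regressions can always make progress, whatever the distribution of $Z$. Below, $C$ denotes an absolute constant.

\begin{theorem}\label{thm:rate}
Let Assumption \ref{as:1} hold and let $q\ge q^*$. A pass takes $(p+1)^q\,\mathrm{poly}(q,M,N_0,J)$ arithmetic operations, and
\begin{equation}\label{eq:rate}
E\|\hat t-t\|^2\le C\kappa^2B^4\left(\frac1{\sqrt{N_0}}+\sqrt{\frac{q\log p}{MN_0}}\right).
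\end{equation}
By \eqref{eq:width}, the order $q=\lfloor\log_2(r+2)\rfloor$ always suffices.
\end{theorem}

We prove this in Appendix \ref{app:rate}. The number $p_0$ enters only through $K$ and the conditioning parameters. If the width is bounded and $\kappa/\lambda$ is polynomial in $p$, then $p_0$ can be of order $\log p$ and any fixed accuracy is still reached in polynomial time. Under Lemma \ref{lem:logit}, the order $1+\lfloor\log_2b\rfloor$ suffices.

\section{Distributional properties}

\subsection{Oracle property}

Let $\hat\theta^o(z)$ minimize $|M^{-1}\sum_mH_m(\theta,s_m(z))|$ over $\Theta$. This estimator uses the true choice probabilities.

\begin{theorem}\label{thm:oracle}
Let Assumptions \ref{as:1} and \ref{as:2} hold and fix $q\ge q^*$. If $M\to\infty$, $M=o(N^2)$ and $\log p=o(N)$, then
\[
\sqrt M\big(\hat\theta(Z_0)-\hat\theta^o(Z_0)\big)\overset{p}{\longrightarrow}0 .
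\]
The estimator takes $(p+1)^q\,\mathrm{poly}(M,N,J)$ operations, plus one minimization over $\Theta$ that does not involve $p$.
\end{theorem}

The proof is in Appendix \ref{app:oracle}. The condition $M=o(N^2)$ makes the usual $O(1/N)$ bias from inverting estimated shares negligible, and it would be imposed even if the cells were known. The probability statement includes the draw of $Z_0$. Some such restriction is natural, because an irrelevant characteristic may coincide with a relevant one except at a very rare point.

\subsection{Asymptotic normality}

\begin{corollary}
Under the conditions of Theorem \ref{thm:oracle}, and given that $Z_0$ is in cell $c$, $\sqrt M(\hat\theta(Z_0)-\theta(c))$ converges in distribution to a centered normal vector with covariance $G_c^{-1}E[H_mH_m^T](G_c^{-1})^T$, where $H_m$ is evaluated at $(\theta(c),s_m(c))$.
\end{corollary}

\begin{proof}
This is the standard limit of the moment estimator $\hat\theta^o(c)$. Given the markets, the conditioning event has probability $\bar\pi(c)$, which converges to a positive constant. Conditioning therefore leaves the limit unchanged, and Theorem \ref{thm:oracle} transfers it to $\hat\theta(Z_0)$.
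\end{proof}

\section{Generalizations and extensions}

\subsection{Weak variation across markets}

The bound \eqref{eq:rate} is poor when the profiles nearly satisfy further linear relations. One can then count these relations as exact and pay in computation instead. Let $\Sigma=\int t\otimes t\,dF$.

\begin{theorem}\label{thm:weak}
Let Assumption \ref{as:1} hold. For $\mu\in(0,1]$, let $r_\mu$ be $K$ minus the number of eigenvalues of $\Sigma$ that are at least $\mu$. If $q\ge q_\mu=\lfloor\log_2(r_\mu+2)\rfloor$, then \eqref{eq:rate} holds with $r_\mu\mu$ added to its right side and with $B=5\kappa^2K^4(r_\mu+2)^{2q_\mu+4}/\mu$.
\end{theorem}

See Appendix \ref{app:weak} for the proof. The algorithm does not use $\mu$.

\subsection{Choice of the order}

The deficiency need not be known. Suppose that the researcher has a fixed bound $\bar K\ge K$, such as $2^{p_0}$. For $q=1,2,\dots$, run the first pass and average $y\otimes\hat t(Z)$ over the second part of the sample. Let $\hat R_q$ be the number of singular values of this average above $N^{-1/4}$. Stop as soon as $\bar K-\hat R_q+2<2^{q+1}$.

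\begin{corollary}
Under the assumptions and sample size conditions of Theorem \ref{thm:oracle}, this rule stops at $\bar q=\lfloor\log_2(\bar K-R+2)\rfloor$ with probability tending to one. The resulting estimator has the oracle property.
\end{corollary}

\begin{proof}
The average has $MN_0$ independent terms of squared norm at most $M\kappa^2$. It is therefore within $O_p(N^{-1/2})$ of $\int t\otimes\hat t\,dF$, whose rank is at most $R$. So with probability tending to one $\hat R_q\le R$ for all $q\le\bar q$, and the rule does not stop before $\bar q$.

By \eqref{eq:width}, $\bar q\ge q^*$. At this order Theorem \ref{thm:rate} gives $\|\int t\otimes\hat t\,dF-\Sigma\|=o_p(1)$. The $R$ nonzero eigenvalues of $\Sigma$ are bounded away from zero (Appendix \ref{app:oracle}). Hence $\hat R_{\bar q}=R$ with probability tending to one, and the rule stops.
\end{proof}

\section{Computational Costs}

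We now show that the exponent cannot be lowered within a standard class of methods. A \emph{statistical query algorithm} (Kearns, 1998) sees $(X_m,W_m)_{m\le M}$ and may be randomized. It adaptively submits functions $\phi(m,z,j)\in[-1,1]$. For each it receives a number within $\delta$ of $M^{-1}\sum_mE[\phi(m,Z_{im},d_{im})]$, with the expectation taken given the markets. It must succeed for all such answers. The number $\delta$ is its tolerance. The model describes methods that use choices only through averages, as our regressions do.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma>0$ with the following property. For $1\le q\le p$ there is a family of one-product logit designs that satisfy Assumptions \ref{as:1} and \ref{as:2}, with an exogenous price, a price coefficient $\alpha$ common to all consumers, $w\le2^q$ and $r\le2^q-2$. Suppose that an algorithm estimates $\alpha$ within $\gamma$ with probability at least $2/3$ in each design. Then:
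\begin{enumerate}[label=(\roman*)]
\item If it is a statistical query algorithm with tolerance $\delta$, it needs at least $\delta^2\binom pq/3$ queries.
\item If it uses the sample directly, it yields a test with advantage $1/3$ between random labels and a parity of $q$ out of $p$ uniform bits with noise rate $1/4$. The test uses $MN$ examples and $O(MNp)$ additional operations.
\end{enumerate}
\end{theorem}

Appendix \ref{app:lower} gives the construction. Take $q=\lfloor\log_2(r+2)\rfloor$ and, for instance, $M=N=\lceil\log^2p\rceil$. Our estimator then has the oracle property and takes $p^{q+o(1)}$ operations before its final minimization. With tolerance $(MN)^{-1/2}$, or any other tolerance $p^{-o(1)}$, part (i) requires $p^{q-o(1)}$ queries for consistency over the designs of deficiency at most $r$. The exponents match.

For unrestricted algorithms the conclusion is weaker. Noisy parities can be found with a smaller exponent (Valiant, 2015), but the problem is conjectured to need time $p^{\Omega(q)}$. Under that conjecture part (ii) shows that our exponent is optimal up to a constant factor.

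\section{Conclusion}

In a sparse design with binary characteristics, the exponent of $p$ in the cost of oracle estimation is at most the logarithm of two plus the number of linear relations among demand profiles. This bound does not depend on how many characteristics are relevant, and in the worst case statistical query methods cannot improve it.

Several questions remain open. We have not treated continuous characteristics or sorting on irrelevant ones. The oracle property is proved for a fixed model and is not uniform over designs with nearly identical types. The lower bound concerns the worst design of a given width or deficiency, and particular designs can be easier. Finally, our constants are crude, and we have not examined the method in simulations or applications.

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Berry, S. (1994). Estimating discrete-choice models of product differentiation. \emph{RAND Journal of Economics} 25.
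\item Berry, S. and P. Haile (2024). Nonparametric identification of differentiated products demand using micro data. \emph{Econometrica} 92.
\item Berry, S., J. Levinsohn and A. Pakes (1995). Automobile prices in market equilibrium. \emph{Econometrica} 63.
\item Berry, S., J. Levinsohn and A. Pakes (2004). Differentiated products demand systems from a combination of micro and macro data: The new car market. \emph{Journal of Political Economy} 112.
\item Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}.
\item Collins, L., H. Hassani, M. Soltanolkotabi, A. Mokhtari and S. Shakkottai (2024). Provable multi-task representation learning by two-layer ReLU neural networks. \emph{ICML}. arXiv:2307.06887.
\item Comminges, L. and A. Dalalyan (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Annals of Statistics} 40.
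\item Doudchenko, N. and E. Drynkin (2020). Estimation of discrete choice models: A machine learning approach. arXiv:2010.08016.
\item Freyberger, J. (2015). Asymptotic theory for differentiated products demand models with many markets. \emph{Journal of Econometrics} 185.
\item Globus-Harris, I., D. Harrison, M. Kearns, A. Roth and J. Sorrell (2023). Multicalibration as boosting for regression. \emph{ICML}. arXiv:2301.13767.
\item Gopalan, P., M. Kim, M. Singhal and S. Zhao (2022). Low-degree multicalibration. \emph{COLT}. arXiv:2203.01255.
\item Grigorian, R. (2026). Uniformly consistent semi-nonparametric demand estimation with micro-data. arXiv:2607.21323.
\item H\'ebert-Johnson, \'U., M. Kim, O. Reingold and G. Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}.
\item Jaggi, M. (2013). Revisiting Frank--Wolfe: Projection-free sparse convex optimization. \emph{ICML}.
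\item Jin, H. (2026). Estimation of BLP models with high-dimensional controls. arXiv:2605.01594.
\item Joshi, N., T. Misiakiewicz and N. Srebro (2024). On the complexity of learning sparse functions with statistical and gradient queries. \emph{NeurIPS}.
\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM} 45.
\item Lee, K., Y. Bresler and M. Junge (2012). Subspace methods for joint sparse recovery. \emph{IEEE Transactions on Information Theory} 58.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability} 22.
\item Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{Journal of the ACM} 62.
\item Vardi, G. (2026). Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
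\item Wigderson, A. and A. Yehudayoff (2016). Population recovery and partial identification. \emph{Machine Learning} 102.
\end{list}
\end{small}

\appendix

\section{Proof of Theorem \ref{thm:rep}}\label{app:rep}

\begin{proof}
Define $T:\reals^R\to\mathcal H$ by $Tx=\sum_ax_at(c_a)$, and let $T^+=(T^*T)^{-1}T^*$. The operator norm of $T^+$ is at most $\lambda^{-1/2}$, and $g=T^+t$. The entries of every profile sum to $M$. Hence $\sum_ag_a(c)=1$ and $|g(c)|\ge R^{-1/2}$ at every cell.

Put $\phi=T^*t$, so that $|\phi_a(c)|=|\ip{t(c_a)}{t(c)}|\le\kappa^2$. By Lemma \ref{lem:interp} there is a polynomial $\beta_a$ of degree at most $q^*$ and weight at most $\kappa^2\Gamma$ that equals $\phi_a$ on $S_a$. Let $v=\beta-\phi$. At every cell $|v_a|\le2\kappa^2\Gamma$ and $v_ag_a=0$. In particular $v^Tg=0$. The skew-symmetric matrix
\[
\tilde\omega=\frac{vg^T-gv^T}{|g|^2}
\]
therefore satisfies $\tilde\omega g=v$ at every cell, and its entries are bounded by $4\kappa^2\Gamma\sqrt R$.

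For $a<a'$, apply Lemma \ref{lem:interp} to obtain a polynomial $\omega_{aa'}$ that equals $\tilde\omega_{aa'}$ on $S_a\cup S_{a'}$. It has degree at most $q^*$ and weight at most $4\kappa^2\Gamma^2\sqrt R$. Set $\omega_{a'a}=-\omega_{aa'}$ and $\omega_{aa}=0$.

For all $a,a'$ and at every cell we have $\omega_{aa'}g_{a'}=\tilde\omega_{aa'}g_{a'}$. Indeed, the two matrix entries agree on $S_{a'}$, and $g_{a'}$ vanishes elsewhere. Summing over $a'$ gives $\omega g=v$, that is,
\[
T^*t+\omega T^+t=\beta .
\]
Apply $(T^+)^*$. Since $(T^+)^*T^*$ is the projection on the span of the profiles, we obtain \eqref{eq:rep} with $\Omega=(T^+)^*\omega T^+$ and $b=(T^+)^*\beta$. The map $\Omega$ is skew-symmetric. The weights sum to at most
\[
4\kappa^2\Gamma^2R^{5/2}/\lambda+\kappa^2\Gamma R/\sqrt\lambda\le B.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

We use the following inequality (Pinelis, 1994, Theorem 3.5). If $V_1,\dots,V_n$ are independent centered vectors in a Hilbert space with $|V_i|\le\sigma$, their average satisfies
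\begin{equation}\label{eq:pinelis}
P(|\bar V|\ge x)\le2e^{-nx^2/(2\sigma^2)} .
\end{equation}

\begin{proof}
Fix a round $k$ and condition on the earlier batches. Write $\hat t=\hat t_{k-1}$ and $n=n_k$. Let
\[
\Phi(D)=\|t-\hat t-D\|^2-\|t-\hat t\|^2,
\]
and let $\Phi_n(D)$ be the batch average of $|D|^2+2\ip{\hat t}{D}-2\ip{y}{D}$. Then $\Phi_n$ differs from the criterion of the algorithm by a constant, and $E\Phi_n=\Phi$ by \eqref{eq:unbiased}.

\emph{Progress.} The function $D^*$ of \eqref{eq:dstar} belongs to $(1+B)\mathcal D$. It satisfies $\ip{t-\hat t}{D^*}=|t-\hat t|^2$ and $|D^*|\le(1+B)|t-\hat t|$. With $\eta=(1+B)^{-2}$ we have $\eta D^*\in\mathcal D$ and
\begin{equation}\label{eq:progress}
\Phi(\eta D^*)\le\big(\eta^2(1+B)^2-2\eta\big)\|t-\hat t\|^2=-\eta\|t-\hat t\|^2 .
\end{equation}

\emph{Sampling error.} The set $\mathcal D$ is the convex hull of $\pm\hat t$ and the functions $\ell A\psi$ with $\|A\|\le1$. The quantity $\ip{\ell A\psi}{\ell'A'\psi}$ is the Hilbert--Schmidt inner product of $A^*A'$ with $\ell\ell'\,\psi\otimes\psi$, and $\|A^*A'\|\le1$. Similarly, $\ip{\hat t}{\ell A\psi}$ pairs $A$ with a block of $\ell\,\psi\otimes\psi$, and $\ip{y}{\ell A\psi}$ pairs $A$ with $\ell\,y\otimes\psi$. Hence $\sup_{\mathcal D}|\Phi_n-\Phi|$ is at most five times the largest norm of the deviation from its mean of a batch average of
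\[
\ell\ell'\,\psi\otimes\psi,\qquad|\hat t|^2,\qquad\ip{y}{\hat t},\qquad\ell\,y\otimes\psi\qquad(\ell,\ell'\in\mathcal L).
\]
The first three are bounded by $2\kappa^2$, since $\ip{y}{\hat t}$ is an entry of $\hat t$. By \eqref{eq:pinelis} and a union bound, their largest deviation has expectation at most $C\kappa^2\sqrt{q\log p/(Mn)}$.

For the fourth, the squared deviation equals $M^{-1}\sum_m|\bar V_m|^2$. Here $\bar V_m$ is the centered average in market $m$ of the vector $(\mathbf 1\{d_{im}=j\}\,\ell\,\psi)_{j=0}^J$. The $\bar V_m$ are independent and satisfy \eqref{eq:pinelis} with $\sigma^2=8\kappa^2$. Integrating the tail gives $E\exp(n|\bar V_m|^2/(4\sigma^2))\le3$, so
\[
P\left(\frac1M\sum_m|\bar V_m|^2\ge\frac{4\sigma^2}{n}\Big(\log3+\frac xM\Big)\right)\le e^{-x}.
\]
A union bound over $\ell$ now yields
\begin{equation}\label{eq:dev}
E\sup_{\mathcal D}|\Phi_n-\Phi|\le\frac{C\kappa^2}{\sqrt n}\left(1+\sqrt{\frac{q\log p}M}\right).
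\end{equation}

\emph{Optimization error.} After $i$ Frank--Wolfe steps a convex criterion is within $2C_f/(i+2)$ of its minimum, where $C_f$ is its curvature constant (Jaggi, 2013, Theorem 1). For a mean squared error, $C_f$ is twice the squared diameter of $\mathcal D$ in the empirical norm. Since $|D|\le\sqrt2\kappa$, we have $C_f\le16\kappa^2$, and the error is at most $32\kappa^2/(MN_0)$.

\emph{Recursion.} Projection on $\mathcal C$ does not increase the distance to $t(z)$. Also $n_k\ge N_0/(4(L-k+1)^2)$. Combining the three bounds gives
\[
E\|t-\hat t_k\|^2\le(1-\eta)E\|t-\hat t_{k-1}\|^2+\frac{C\kappa^2(L-k+1)}{\sqrt{N_0}}\left(1+\sqrt{\frac{q\log p}M}\right).
\]
We iterate this using $\sum_{i\ge0}(i+1)(1-\eta)^i=\eta^{-2}\le16B^4$. Since $L\ge\sqrt{N_0}/3$, the initial error contributes at most
\[
\kappa^2e^{-\sqrt{N_0}/(12B^2)}\le12\kappa^2B^2/\sqrt{N_0}.
\]
This proves \eqref{eq:rate}.

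\emph{Running time.} A Frank--Wolfe step computes the batch averages of $\ip{y-\hat t-D}{\hat t}$ and of $\ell\,(y-\hat t-D)\otimes\psi$ for all $\ell$, and selects the one of largest norm. This takes $|\mathcal L|\,\mathrm{poly}(q,M,N_0,J)$ operations. Each $\hat D$ has at most $MN_0$ terms, and projecting on $\mathcal C$ means projecting on a simplex in each market. So each $\hat t_k(z)$ can be evaluated in $\mathrm{poly}(q,M,N_0,J)$ operations.
\end{proof}

The same proof covers the second pass.

\begin{lemma}\label{lem:second}
Let $A$ be a fixed linear map on $\mathcal H$ that is injective on the span of the profiles, with $|Ay|\le\kappa^2$ for every possible label. Run a pass of order $q\ge q^*$ with labels $Ay$ and the ball of radius $\kappa^2$. Its output satisfies
\[
E\|\hat e-At\|^2\le C\kappa^4\tilde B^4\left(e^{-\sqrt{N_0}/(12\tilde B^2)}+\sqrt{\frac{q\log p}{MN_0}}\right),
\]
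where $\tilde B$ is $B$ computed with $\kappa^2$ in place of $\kappa$ and with the Gram matrix of the $At(c_a)$.
\end{lemma}

\begin{proof}
Each profile is a convex combination of labels, so $|At|\le\kappa^2$. The vectors $At(c)$ have the same coordinates $g(c)$ as the profiles, so Appendix \ref{app:rep} applies to them. The fourth statistic in the proof above is now bounded and can be treated like the first three. This removes the term $1$ from \eqref{eq:dev}.
\end{proof}

\section{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

\begin{proof}
\emph{Profiles.} The profile $t(c)$ is the vector $(\tau_m(c))_{m\le M}$ multiplied by $E\pi_m(c)/\bar\pi(c)$, a positive factor that tends to one. So almost sure relations among the $\tau_m(c)$ give relations among the profiles with the same nonzero positions. By the law of large numbers, the Gram matrix of the profiles converges to that of the $\tau_m(c)$.

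Hence, with probability tending to one, a population basis is a sample basis of the same width, with $\lambda$ a positive constant, and profiles of different types are at least a fixed distance apart. For cells of the same type, summing $\tau_m$ over products shows that $\pi_m(c)/E\pi_m(c)$ is the same. They therefore have the same profile, the same $s_m$ and, by Assumption \ref{as:2}, the same $\theta$.

\emph{The two passes.} We have $\Sigma\succeq TT^*/\kappa$, so the nonzero eigenvalues of $\Sigma$ are at least $\lambda/\kappa$. Theorem \ref{thm:rate} gives $\|\hat t-t\|=o_p(1)$, and thus
\[
\|\hat\Sigma-\Sigma\|\le2\kappa\|\hat t-t\|+O_p((MN)^{-1/2})=o_p(1).
\]
With probability tending to one, $|\hat\Sigma x|\ge\lambda|x|/(2\kappa)$ on the span of the profiles. Moreover $\hat\Sigma y$ is an average of vectors $\ip{\hat t(Z)}{y}\hat t(Z)$, so $|\hat\Sigma y|\le\kappa^2$. Lemma \ref{lem:second} applies given the first two parts of the sample, with $\tilde B$ bounded. Its exponential term is negligible because $M=o(N^2)$. Therefore
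\[
\|\hat e-\hat\Sigma t\|^2=O_p\Big(\sqrt{\log p/(MN)}\Big)=O_p(h^4/\sqrt M).
\]

\emph{The bunch.} Call $z$ good if $|\hat e(z)-\hat\Sigma t(z)|\le h/2$. By Markov's inequality the other points have $F$-measure $O_p(h^2/\sqrt M)=o_p(M^{-1/2})$. With probability tending to one, $Z_0$ is good and the values of $\hat\Sigma t$ at different types are more than $2h$ apart. A good point then belongs to $\mathcal B$ exactly when it belongs to the set $\mathcal T$ of points of the same type as $Z_0$. Hence $F(\mathcal B\triangle\mathcal T)=o_p(M^{-1/2})$.

\emph{Shares.} There are finitely many types, so we may treat $\mathcal T$ as fixed and write $s_m$ for its shares. In the fourth part of market $m$, let $N_m$ be the number of consumers in $\mathcal T$ and $N'_m$ the number in $\mathcal B\triangle\mathcal T$. Let $\tilde s_m$ be the projected choice frequencies in $\mathcal T$.

By a Chernoff bound, $\min_mN_m\ge N_0/(2\kappa)$ with probability tending to one. We have $|\hat s_m-\tilde s_m|\le2N'_m/N_m$, and the conditional mean of $\sum_mN'_m/(MN_0)$ is $F(\mathcal B\triangle\mathcal T)$. It follows that
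\begin{equation}\label{eq:shares}
\frac1M\sum_m|\hat s_m-\tilde s_m|=o_p(M^{-1/2}).
\end{equation}
Given the markets and such counts $N_m$, the $\tilde s_m$ are independent. The unprojected frequencies are unbiased, and the projection changes them with exponentially small probability. So $|E\tilde s_m-s_m|$ and $E|\tilde s_m-s_m|^2$ are $O(1/N)$, uniformly in $m$.

\emph{Moments.} By the uniform law of large numbers $\hat\theta^o$ is consistent. With probability tending to one it is an interior minimizer with an invertible sample Jacobian, so it solves its moment equations exactly. It depends only on the markets. A second-order expansion in $s$ shows that $M^{-1}\sum_mH_m(\hat\theta^o,\tilde s_m)$ has conditional mean $O(1/N)$ and conditional variance $O(1/(MN))$.

Write $\hat H(\theta)=M^{-1}\sum_mH_m(\theta,\hat s_m)$. By \eqref{eq:shares} and $M=o(N^2)$, we get $\hat H(\hat\theta^o)=o_p(M^{-1/2})$. Since $M^{-1}\sum_m|\hat s_m-s_m|=o_p(1)$, the function $\hat H$ and its derivative converge uniformly to their population versions. Thus $\hat\theta$ is consistent, and
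\[
|\hat\theta-\hat\theta^o|=O_p\big(|\hat H(\hat\theta)-\hat H(\hat\theta^o)|\big).
\]
The right side is $o_p(M^{-1/2})$ because $|\hat H(\hat\theta)|\le|\hat H(\hat\theta^o)|$. The operation count follows from Theorem \ref{thm:rate}.
\end{proof}

\section{Proof of Theorem \ref{thm:weak}}\label{app:weak}

\begin{proof}
Let $\mathcal V$ be the span of the eigenvectors of $\Sigma$ with eigenvalues at least $\mu$, and let $t^\circ$ be the projection of $t$ on $\mathcal V$. Since $\Sigma$ has rank at most $K$, we have $\|t-t^\circ\|^2\le r_\mu\mu$.

We first obtain \eqref{eq:rep} for $t^\circ$. If $\mathcal V=\{0\}$, take $b=0$ and $\Omega=0$. Otherwise choose the $K-r_\mu$ cells whose vectors $t^\circ(c)$ span the largest volume, and define $T$ and $g$ from them. By Cramer's rule $|g_a|\le1$. For unit $x\in\mathcal V$,
\[
\mu\le\int\ip{x}{t^\circ}^2\,dF\le K|T^*x|^2,
\]
so we may take $\lambda=\mu/K$. Follow Appendix \ref{app:rep}, with $S_a$ enlarged to consist of $c_a$ and all $r_\mu$ cells outside the basis. At those cells $v=0$, and we set $\tilde\omega=0$. At the basis cells $|g|=1$. The rest is unchanged, with $w=r_\mu+2$. The resulting $\Omega$ vanishes on $\mathcal V^\perp$.

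Now $D^*=b-(\mathrm{Id}+\Omega)\hat t=(\mathrm{Id}+\Omega)(t^\circ-\hat t)$, and $\Omega(t^\circ-\hat t)=\Omega(t-\hat t)$. By skew-symmetry,
\[
2\ip{t-\hat t}{D^*}=|t-\hat t|^2+|t^\circ-\hat t|^2-|t-t^\circ|^2 .
\]
Since $\eta^2|D^*|^2\le\eta|t^\circ-\hat t|^2$, inequality \eqref{eq:progress} holds with $\eta\|t-t^\circ\|^2$ added to its right side. In the recursion these terms sum to at most $\|t-t^\circ\|^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $Z$ be uniform on $\{0,1\}^p$ in every market. Let the price $P_m$ be uniform on $\{0,1\}$ and let $\xi_m$ be uniform on $[-1,1]$, independently. The instruments are $(1,P_m)$. Write $\Lambda$ for the logistic function.

For each set $U$ of size $q$, put $\chi_U(z)=\prod_{u\in U}(2z_u-1)$. Design $U$ has
\[
s_{1m}(z)=\Lambda\big(\chi_U(z)/2-P_m+\xi_m\big).
\]
It has $\alpha=1$, $K=2^q$ and $R=2$, so $w=2^q$ and $r=2^q-2$. Write $s_{1m}(z)=\bar s_m+\Delta_m\chi_U(z)$, where $0<\Delta_m\le1/2$.

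The null design has $s_{1m}(z)=\bar s_m$ and a single cell. Here $\Lambda^{-1}(\bar s_m)=\varphi(\xi_m-P_m)$, with
\[
\varphi(x)=\Lambda^{-1}\Big(\tfrac12\Lambda(x+\tfrac12)+\tfrac12\Lambda(x-\tfrac12)\Big).
\]
Because the price is binary, this is a logit model with a shock that has mean zero given the price. Its price coefficient is $\alpha_0=E[\varphi(\xi_m)-\varphi(\xi_m-1)]$. Strict concavity of $s(1-s)$ gives $\varphi'<1$, so $\alpha_0<1$. Set $\gamma=(1-\alpha_0)/3$. In all these designs the shares are bounded away from zero and one and the moments are those of a linear regression, so Assumption \ref{as:2} holds.

(i) Use the same $(P_m,\xi_m)$ and the same internal randomness in all designs. The expectations of a query $\phi$ in design $U$ and in the null design differ by $\int\chi_U\Psi\,dF$, where
\[
\Psi(z)=\frac1M\sum_m\Delta_m\big(\phi(m,z,1)-\phi(m,z,0)\big),\qquad|\Psi|\le1 .
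\]
The $\chi_U$ are orthonormal. By Bessel's inequality the difference exceeds $\delta$ in absolute value for at most $\delta^{-2}$ sets $U$.

Answer each query with its null expectation whenever this is allowed. If the algorithm makes at most $n$ queries and $U$ is uniformly random, its runs in design $U$ and in the null design differ with probability at most $n/(\delta^2\binom pq)$. Both runs succeed with probability at least $1/3$, and in that case their outputs differ. Hence $n\ge\delta^2\binom pq/3$.

(ii) We are given examples $(Z,V)$ with $V\in\{-1,1\}$, where either $E[V\mid Z]=\chi_U(Z)/2$ or $E[V\mid Z]=0$. Simulate the markets and assign $N$ examples to each. Let a consumer buy with probability $\bar s_m+2\Delta_mV$. This number lies in $[0,1]$, because the two purchase probabilities $\bar s_m\pm\Delta_m$ have a ratio of at most $e<3$, and so do their complements. The simulated sample comes from design $U$ in the first case and from the null design in the second. Comparing the estimate with $(1+\alpha_0)/2$ gives the test.
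\end{proof}

\end{document}
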